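# Optimal Translation between Stationarity Measures for Minimax Optimization without Strong Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationarity in nonconvex minimax optimization is measured by the gradient of either the objective $f$ or the primal function $\Phi=\max_y f(\cdot,y)$. Under the Polyak-Łojasiewicz (PL) condition in $y$, Yang, Orvieto, Lucchi and He translate the first measure into the second with $\tilde O(\kappa+\kappa^5\sigma^2\epsilon^{-2})$ stochastic gradients, and ask whether this cost can be reduced. We prove that (i) the optimal cost is $\Theta(\kappa\log\kappa+\kappa^3\sigma^2\epsilon^{-2})$, (ii) the opposite translation costs $\Theta(\kappa\log\kappa+\kappa^2\sigma^2\epsilon^{-2})$, and (iii) the dual accuracy $\epsilon/\sqrt\kappa$ required by their translation is a threshold: a constant factor above it, translating is as hard as solving the whole problem. These results determine, up to universal constants, the complexity of finding a stationary point of $\Phi$, with no requirement that $\epsilon$ be small relative to $1/\kappa$. A single-loop algorithm attains it. The lower bounds hold for all randomized algorithms, even when the noise is additive, isotropic and Gaussian.

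## 1 Introduction

Many learning problems, including adversarial training and generative modeling, take the form
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}} f(x,y),$$
where only noisy gradients of $f$ are available. We study the *NC-PL setting*: $f$ is $l$-smooth, possibly nonconvex in $x$, and $\mu$-PL in $y$. Write $\kappa=l/\mu$, $\sigma^2$ for the gradient variance, and $\Delta$ for a bound on the initial gap of $\Phi(x)=\max_yf(x,y)$.

Yang et al. [2022] showed that stochastic smoothed alternating gradient descent ascent (Smoothed-AGDA) reaches $\|\nabla_xf\|\le\epsilon$ and $\|\nabla_yf\|\le\epsilon/\sqrt\kappa$ with $O(\mathsf B)$ samples, where
$$\mathsf B=\frac{\kappa l\Delta}{\epsilon^2}+\frac{\kappa^2l\Delta\sigma^2}{\epsilon^4}.$$
To make $\|\nabla\Phi\|$ small they add a *translation* step, which costs $\tilde O(\kappa+\kappa^5\sigma^2\epsilon^{-2})$. Its noise term exceeds that of $\mathsf B$ unless $\epsilon^2\lesssim l\Delta/\kappa^3$. They leave two questions open: can the translation be made cheaper, and can stochastic Smoothed-AGDA return a stationary point of $\Phi$ by itself?

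We answer the first question with matching upper and lower bounds. The answer to the second is yes, provided that the stepsizes follow a schedule.

**Table 1.** Sample complexities for NC-PL problems. Here $\eta$ bounds the initial dual gradient and $\mathsf A=\kappa\log(2+\kappa\eta/\epsilon)+\kappa^3\sigma^2\epsilon^{-2}$. Precise ranges are given in Corollary 3.

| Task | Yang et al. [2022] | This paper |
|---|---|---|
| From $f$ to $\Phi$, $\eta=\epsilon/(24\sqrt\kappa)$ | $\tilde O(\kappa+\kappa^5\sigma^2\epsilon^{-2})$ | $\Theta(\kappa\log\kappa+\kappa^3\sigma^2\epsilon^{-2})$ |
| From $\Phi$ to $f$, $\eta=\epsilon$ | $\tilde O(\kappa+\kappa^3\sigma^2\epsilon^{-2})$ | $\Theta(\kappa\log\kappa+\kappa^2\sigma^2\epsilon^{-2})$ |
| Stationary point of $\Phi$, $\eta\gg\epsilon/\sqrt\kappa$ | $\tilde O(\mathsf B+\kappa^5\sigma^2\epsilon^{-2})$ | $\Theta(\mathsf A+\mathsf B)$ |

### 1.1 Contributions

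**Upper bounds.** We lower the noise term of the translation from $\kappa^5$ to $\kappa^3$ in one direction, and from $\kappa^3$ to $\kappa^2$ in the other. One run of Smoothed-AGDA with scheduled stepsizes and batch size one finds an $\epsilon$-stationary point of $\Phi$ with $O(\mathsf A+\mathsf B)$ samples.

**Lower bounds.** Our main result is that none of these bounds can be improved, including their logarithms. The $\kappa^3$ bound holds even when $x$ is a scalar, $f$ is affine in $x$, and $\Phi$ is strongly convex with condition number at most 3. As $\eta$ grows, the cost of translating from $f$ to $\Phi$ passes through three regimes, $0$, $\Theta(\mathsf A)$ and $\Theta(\mathsf A+\mathsf B)$. The transitions occur at $\eta\asymp\epsilon/\kappa$ and $\eta\asymp\epsilon/\sqrt\kappa$.

**Gaussian noise.** The stochastic chain constructions cited below use an oracle that hides the next useful coordinate, except on a rare event when it returns a very large value. Our oracle adds a fresh isotropic Gaussian vector to the exact gradient. This is possible because all links of our chain hide their directions in one shared block of coordinates.

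### 1.2 Related Work

**Stationarity measures.** Lin et al. [2020] translate between the two measures when $f$ is strongly concave in $y$ (the NC-SC setting). Yang et al. [2022] extend this to the PL condition and identify $\epsilon/\sqrt\kappa$ as a sufficient dual accuracy. Our upper bounds use their auxiliary problem, together with the algorithm and potential function of Zhang et al. [2020].

**NC-SC lower bounds.** Zhang et al. [2026], Zhou [2026] and Wu et al. [2026] prove lower bounds of order $\kappa l\Delta\sigma^2\epsilon^{-4}$. The closest work is Wu et al. [2026], who characterize the NC-SC complexity up to logarithms. Their bound contains a term $\kappa^2\sigma^2\epsilon^{-2}$, proved by a two-point test and attained by one final refinement. They also hide a sign behind a dual chain to study initialization. We show that the corresponding term under the PL condition is larger by a factor $\kappa$.

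**NC-PL lower bounds.** Pan and Li [2026] prove $\Omega(\kappa l\Delta\epsilon^{-2})$ for deterministic algorithms. Following Li et al. [2021], they insert dual chains between primal links, and they rescale these chains by a perspective transformation. We use both ideas in Theorem 2(b). Ha [2026] proves a lower bound specific to stochastic gradient descent ascent. Neither result gives the cost of translation.

**PL minimization.** Yue et al. [2023] prove $\Omega(\kappa\log(1/\epsilon))$ for deterministic algorithms and conjecture the same for randomized ones. We borrow their geometrically decreasing scales. Masiha et al. [2026] prove the optimal noise term with the rare-event oracle of Arjevani et al. [2023], and leave the logarithmic term for randomized algorithms open. Corollary 4 gives both terms under Gaussian noise. All of these constructions, and ours, build on the zero-chain method of Carmon et al. [2020].

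## 2 Preliminaries

**Notations.** Norms are Euclidean or operator norms. The letters $c,C$ denote positive universal constants that may change between occurrences. The symbols $O,\Omega,\Theta$ hide only such constants. We assume $\kappa\ge1$ and $\Phi^*=\inf\Phi>-\infty$.

**Assumption 1 (Smoothness).** Each of $\nabla_xf$ and $\nabla_yf$ changes by at most $l(\|x-x'\|+\|y-y'\|)$ between any two points $(x,y)$ and $(x',y')$.

**Assumption 2 (PL condition).** For every $x$ the maximum over $y$ is attained, and $\|\nabla_yf(x,y)\|^2\ge2\mu[\Phi(x)-f(x,y)]$ for all $y$.

**Assumption 3 (Stochastic gradients).** A query at $(x,y)$ draws a fresh sample and returns unbiased estimates $G_x(x,y)$ and $G_y(x,y)$ of the two gradients, each with variance at most $\sigma^2$. We allow $\sigma=0$.

An algorithm knows the parameters, the dimensions and a starting point $(x_0,y_0)$. Its queries and output are arbitrary measurable functions of earlier answers and its own randomness. A pair is an *$(\epsilon_1,\epsilon_2)$-stationary point of $f$* if $\|\nabla_xf\|\le\epsilon_1$ and $\|\nabla_yf\|\le\epsilon_2$ there.

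**Definition (Translation costs).** Each cost is the smallest query budget with which some algorithm meets the stated goal on all problems, in all dimensions, satisfying Assumptions 1–3 and the stated promise.

**a)** For $T_\Phi$, the promise is that $(x_0,y_0)$ is an $(\epsilon/2,\eta)$-stationary point of $f$ and $\Phi(x_0)-\Phi^*\le\Delta$. The goal is $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$.

**b)** For $T_f$, the promise is $\|\nabla\Phi(x_0)\|\le\epsilon/4$ and $\|\nabla_yf(x_0,y_0)\|\le\eta$. The goal is $\hat y$ with $\mathbb E\|\nabla_xf(x_0,\hat y)\|\le\epsilon$ and $\mathbb E\|\nabla_yf(x_0,\hat y)\|\le\epsilon$.

These are the two tasks of Yang et al. [2022], with explicit constants and a general $\eta$.

**Remark 1.** Multiplying $f$ and its oracle by a positive constant multiplies $l,\mu,\sigma,\epsilon,\eta,\Delta$ by that constant and leaves all our bounds unchanged. We may therefore fix $l$ at any convenient value.

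## 3 Annealed Stochastic AGDA

For $l=1$, one step of Smoothed-AGDA with parameters $(\tau,\beta)$ is
$$x^+=x-\tau[G_x(x,y)+2(x-z)],\qquad y^+=y+\tfrac\tau8G_y(x^+,y),\qquad z^+=z+\beta(x^+-z).\tag{1}$$
To translate, we freeze $z$, decrease $\tau$ geometrically, and stop at a random time.

> **Algorithm 1: Anneal$(\bar W,\gamma)$**
>
> 1. Input: $(x,y,z)$. Let $j_0\ge0$ be the least integer with $2^{j_0}\kappa\gamma^2\ge\bar W$.
> 2. Set $\tau_j=\min\{1/8,\ 2^j\gamma^2/(512\sigma^2)\}$ and $T_j=\lceil256\kappa/\tau_j\rceil$.
> 3. For $j=j_0,\dots,1$, take $T_j$ steps (1) with $(\tau,\beta)=(\tau_j,0)$.
> 4. Draw $t$ uniformly from $\{0,\dots,T_0-1\}$ and take $t$ steps with $(\tau,\beta)=(\tau_0,0)$.
> 5. Output: the current point.

**Theorem 1.** *Let $\mathsf A=\kappa\log(2+\kappa\eta/\epsilon)+\kappa^3\sigma^2\epsilon^{-2}$ and $\mathsf B=\kappa l\Delta\epsilon^{-2}+\kappa^2l\Delta\sigma^2\epsilon^{-4}$.*

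**a)** *If $\eta\le\epsilon/(2\kappa)$, then $T_\Phi=0$. If $\eta\le\epsilon/(24\sqrt\kappa)$, then $T_\Phi=O(\mathsf A)$.*

**b)** *If $\eta\ge\epsilon/(24\sqrt\kappa)$ and $l\Delta\ge\epsilon^2$, then $T_\Phi=O(\mathsf A+\mathsf B)$. This needs no promise on $\nabla_xf(x_0,y_0)$. It is attained by one run of (1) whose schedule and length are drawn in advance.*

**c)** *For every $\eta$, $T_f=O\big(\kappa\log(2+\kappa\eta/\epsilon)+\kappa^2\sigma^2\epsilon^{-2}\big)$.*

**Remark 2.** Part (a) saves two factors of $\kappa$ over the earlier analysis. One comes from bounding the primal distance directly by the dual function gap. The other comes from bounding $\nabla\Phi$ by the gradients at a random iterate, which avoids the smoothness constant $2\kappa l$ of $\Phi$. In part (c), the saving comes from querying primal points other than $x_0$, although the final pair keeps $x_0$.

## 4 Lower Bounds

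The *Gaussian oracle* returns $\nabla_xf+\xi_x$ and $\nabla_yf+\xi_y$, where $\xi_x\sim\mathcal N(0,\sigma^2I/d_1)$ and $\xi_y\sim\mathcal N(0,\sigma^2I/d_2)$ are drawn independently at every query. It satisfies Assumption 3.

**Theorem 2.** *There is a universal constant $C$ such that the following hold for all $\kappa\ge C$ and $\sigma\ge0$, even with the Gaussian oracle.*

**a)** *If $\eta\ge C\epsilon/\kappa$ and $l\Delta\ge C\epsilon^2/\kappa$, then $T_\Phi=\Omega(\mathsf A)$. In the hard instances $d_1=1$, $f$ is affine in $x$, and $\Phi$ is strongly convex with $\sup\Phi''\le3\inf\Phi''$.*

**b)** *If $\eta\ge C\epsilon/\sqrt\kappa$ and $l\Delta\ge C\epsilon^2$, then $T_\Phi=\Omega(\mathsf B)$.*

**c)** *If $\eta\ge C\epsilon/\sqrt\kappa$, then $T_f=\Omega\big(\kappa\log(\sqrt\kappa\,\eta/\epsilon)+\kappa^2\sigma^2\epsilon^{-2}\big)$. In the hard instances $d_1=1$ and $\Phi$ is constant.*

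*In (a) and (b), the hard instances have $\nabla_xf(x_0,y_0)=0$.*

Combining Theorems 1 and 2 gives the optimal costs.

**Corollary 3.** *For a large enough universal $C$, if $\kappa\ge C$ and $l\Delta\ge C\epsilon^2$, then*
$$T_\Phi=\begin{cases}0,&\eta\le\epsilon/(2\kappa),\\ \Theta(\mathsf A),&C\epsilon/\kappa\le\eta\le\epsilon/(24\sqrt\kappa),\\ \Theta(\mathsf A+\mathsf B),&\eta\ge C\epsilon/\sqrt\kappa.\end{cases}$$
*The last line also holds without the promise on $\nabla_xf(x_0,y_0)$. For $\eta\ge\epsilon$,*
$$T_f=\Theta\big(\kappa\log(\kappa\eta/\epsilon)+\kappa^2\sigma^2\epsilon^{-2}\big).$$

**Remark 3.** The noise cost of the whole problem is thus $\Theta(\kappa^2l\Delta\sigma^2\epsilon^{-4}+\kappa^3\sigma^2\epsilon^{-2})$. The first term alone is achievable exactly when $\epsilon^2=O(l\Delta/\kappa)$.

**Remark 4.** The instance in Theorem 2(a) has a dual chain with $n\asymp\kappa$ links whose gradients have size $\delta\asymp\epsilon/\kappa$. Passing a link requires estimating a hidden unit vector to constant accuracy, which takes order $\sigma^2/\delta^2$ samples. All these vectors lie in one block, which receives a constant fraction of the noise. A further block for each link records that the link has been passed. The end of the chain holds a sign that shifts the minimizer of $\Phi$ by order $\delta/l$. Since $\Phi''\asymp\kappa l$, the algorithm must learn this sign, at a cost of $n\sigma^2/\delta^2\asymp\kappa^3\sigma^2\epsilon^{-2}$.

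The same chain gives a bound for minimization.

**Corollary 4.** *Let $\kappa\ge C$ and $\Delta\ge C\epsilon$. On $l$-smooth $\mu$-PL functions with initial gap at most $\Delta$, every randomized algorithm needs $\Omega\big(\kappa\log(\Delta/\epsilon)+\kappa\sigma^2/(\mu\epsilon)\big)$ queries to the Gaussian oracle to guarantee expected suboptimality at most $\epsilon$.*

## 5 Conclusion

We determined the cost of translating between the two stationarity measures in the NC-PL setting, and with it the complexity of finding a stationary point of $\Phi$. Our lower bounds use growing dimension and an oracle that returns only gradients, with a fresh sample at each query. Three questions remain: (a) what translation costs in fixed dimension; (b) how much a Lipschitz Hessian or the reuse of samples can save; (c) what $T_f$ is when $\eta$ is well below $\epsilon/\sqrt\kappa$.

# Appendix

## A Useful Lemmas

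**Lemma A.1** (Karimi et al. [2016]; Nouiehed et al. [2019]). *Under Assumptions 1 and 2, the distance from $y$ to the maximizers of $f(x,\cdot)$ is at most $\|\nabla_yf(x,y)\|/\mu$. Moreover, $\nabla\Phi(x)=\nabla_xf(x,y^*)$ for every maximizer $y^*$, and $\nabla\Phi$ is $2\kappa l$-Lipschitz. In particular,*
$$\|\nabla\Phi(x)-\nabla_xf(x,y)\|\le\kappa\|\nabla_yf(x,y)\|.\tag{2}$$

A *key* in $\mathbb R^m$ is a uniformly random element of $\{\pm m^{-1/2}\}^m$.

**Lemma A.2.** *If $v$ is a key in $\mathbb R^m$ and $w$ is fixed, then $\mathbb P(\|w-v\|\le1/2)\le\exp(-3m/8)$.*

*Proof.* The event implies $w\ne0$ and $\langle w,v\rangle\ge\frac12(\|w\|^2+\frac34)\ge\frac{\sqrt3}2\|w\|$. Apply Hoeffding's inequality. ∎

**Lemma A.3.** *Let $Z_1,\dots,Z_M$ be independent and finitely valued. Let $f=\phi_0+\dots+\phi_M$, where the differentiable function $\phi_j$ and the Borel set $K_j\subset\mathbb R^{d_1+d_2}$ are determined by $Z_1,\dots,Z_j$. Put $d=\max\{d_1,d_2\}$, and let $t_1,\dots,t_M$ be positive integers with $t_M=1$. Suppose that:*

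1. *$\nabla\phi_j=0$ outside $K_{j-1}\cup K_j$, for $2\le j\le M$;*
2. *$\mathbb P(\zeta\in K_j\mid Z_1,\dots,Z_{j-1})\le p_j\le p\le1$ for every fixed point $\zeta$;*
3. *if $t_j>1$, then $\sigma>0$ and $2d(t_j-1)\sup\|\nabla\phi_j\|^2\le\sigma^2\log(1/p_j)$.*

*Let an algorithm make at most $T=t_1+\dots+t_{M-1}$ queries to the Gaussian oracle and return $\hat\zeta$. Then there is a random point $\zeta'$, independent of $Z_M$, such that*
$$\mathbb P(\hat\zeta=\zeta'\text{ and }\hat\zeta\notin K_M)\ge1-M(T+1)p^{1/4}.$$

*Proof.* Pad the run to exactly $T$ queries and count the output as query $T+1$. Split the queries into consecutive phases of lengths $t_1,\dots,t_M$. Define a simulated run with the same noise and internal randomness, in which queries of phase $j$ are answered using $\phi_0+\dots+\phi_j$ in place of $f$. Its output $\zeta'$ is independent of $Z_M$.

Suppose that, for every $j$, no simulated query of phase $j$ lies in any $K_i$ with $i\ge j$. By condition 1, all omitted gradients then vanish at these queries. The two runs therefore coincide, and $\zeta'\notin K_M$. By a union bound, it suffices to show $\mathbb P(\zeta\in K_i)\le p^{1/4}$ for each simulated query $\zeta$ of a phase $j\le i$.

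If $j<i$, or if $\zeta$ is the first query of phase $i$, then $\zeta$ is independent of $Z_i$ given $Z_1,\dots,Z_{i-1}$. Condition 2 applies directly.

Otherwise $\zeta$ is preceded by $t$ answers of phase $i$, where $1\le t\le t_i-1$. Condition on $Z_1,\dots,Z_{i-1}$ and on the internal randomness. Let $\mathbb P_Z$ be the law of the transcript before $\zeta$ when $Z_i=Z$. Let $\mathbb P_0$ be its law when those $t$ answers omit $\nabla\phi_i$. This law does not depend on $Z$.

The ratio $d\mathbb P_Z/d\mathbb P_0$ is a product of $t$ Gaussian likelihood ratios. Under $\mathbb P_0$, each has conditional second moment at most $\exp(d\sup\|\nabla\phi_i\|^2/\sigma^2)$. By condition 3, the product has second moment at most $p_i^{-1/2}$. The Cauchy–Schwarz inequality and condition 2 give
$$\mathbb E_Z\,\mathbb P_Z(\zeta\in K_i)\le\big(p_i^{-1/2}\,\mathbb E_Z\,\mathbb P_0(\zeta\in K_i)\big)^{1/2}\le p_i^{1/4}.\qquad∎$$

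For a function $g$ of $y$, write $g[a](y)=a^2g(y/a)$ for $a>0$, and $g[0]=0$.

**Lemma A.4.** *Let $g$ be smooth and supported in $\{\|y\|\le C\lambda\}$, with $\|\nabla^2g\|\le C$. Let $a(x)\in[0,1]$ be smooth, with $\|\nabla a\|\le C/\lambda$ and $\|\nabla^2a\|\le C/\lambda^2$. Then $F(x,y)=g[a(x)](y)$ is continuously differentiable, $|F|\le C\lambda^2a^2$, and $\|\nabla F\|\le Ca\sup\|\nabla g\|\le C\lambda a$. On $\{a>0\}$ we have $\|\nabla^2F\|\le C$.*

*Proof.* Let $\Gamma=\sup\|\nabla g\|$. The support condition gives $\Gamma\le C\lambda$ and $|g|\le C\lambda\Gamma$. With $g$ evaluated at $\bar y=y/a$, the derivatives of $a^2g(y/a)$ are
$$\partial_y=a\nabla g,\qquad\partial_a=a(2g-\langle\bar y,\nabla g\rangle),$$
$$\partial_{yy}=\nabla^2g,\qquad\partial_{ay}=\nabla g-\nabla^2g\,\bar y,\qquad\partial_{aa}=2g-2\langle\bar y,\nabla g\rangle+\langle\bar y,\nabla^2g\,\bar y\rangle.$$
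Their norms are at most $a\Gamma$, $Ca\lambda\Gamma$, $C$, $C\lambda$ and $C\lambda^2$, respectively. The chain rule gives the bounds on $\{a>0\}$. Where $a=0$, the bound $|F|\le C\lambda^2a^2$ shows that $\nabla F=0$, and the gradient bound shows continuity. ∎

## B Proofs for Annealed Stochastic AGDA

Set $l=1$. We use the following notations.

- $\hat f(x,y;z)=f(x,y)+\|x-z\|^2$, which is 1-strongly convex and 3-smooth in $x$.
- $\Psi(y;z)=\min_x\hat f(x,y;z)$, with minimizer $x^*(y,z)$.
- $P(z)=\min_x\{\Phi(x)+\|x-z\|^2\}$, with minimizer $x^*(z)$. The function minimized here is 1-strongly convex, being a maximum of such functions.
- $W=(\hat f-\Psi)+(P-\Psi)$ and $R=\|z-x^*(z)\|^2$.
- $g_x=\nabla_x\hat f$, $g_y=\nabla_yf$ and $S=\|g_x\|^2+\|g_y\|^2$.

By strong convexity, $x^*(y,z)$ is 1-Lipschitz in $y$, and both minimizers are 2-Lipschitz in $z$. By Danskin's theorem, $\nabla_y\Psi=\nabla_yf(x^*(y,z),y)$, which is 2-Lipschitz in $y$. Hence $W$ is 3-smooth in $x$ and 5-smooth in $y$.

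Strong convexity also gives
$$\tfrac12\|x-x^*(y,z)\|^2\le\hat f-\Psi\le\tfrac12\|g_x\|^2,\qquad\tfrac12\|x^*(z)-x^*(y,z)\|^2\le\hat f(x^*(z),y;z)-\Psi\le P-\Psi.\tag{3}$$
The PL condition gives $P\le\Phi(x)+\|x-z\|^2\le\hat f+\frac\kappa2\|g_y\|^2$. Therefore
$$0\le W\le\|g_x\|^2+\tfrac\kappa2\|g_y\|^2\le\kappa S,\qquad\|x-x^*(z)\|^2\le4W.\tag{4}$$
Together with (2), this yields
$$\|x-z\|\le2\sqrt{\kappa S}+\sqrt R,\qquad\|\nabla\Phi(x)\|\le\|g_x\|+2\|x-z\|+\kappa\|g_y\|\le6\kappa\sqrt S+2\sqrt R.\tag{5}$$

The next lemma is a version of the descent argument of Zhang et al. [2020] and Yang et al. [2022].

**Lemma B.1.** *For $\tau\le1/8$, one step (1) satisfies*
$$\mathbb EW(x^+,y^+;z)\le W-\tfrac\tau{64}S+2\tau^2\sigma^2.\tag{6}$$
*If also $\beta=\tau/(704\kappa)$, then $V=W+P$ satisfies*
$$\mathbb EV(x^+,y^+;z^+)\le V-\beta(W+R/4)+3\tau^2\sigma^2.\tag{7}$$

*Proof.* **Primal step.** Let $U=\mathbb E\|x^+-x\|^2\le\tau^2(\|g_x\|^2+\sigma^2)$. The update of $x$ changes $W$ in expectation by at most $-\tau\|g_x\|^2+\frac32U$.

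**Dual step.** Put $\tau'=\tau/8$ and $g'=\nabla_yf(x^+,y)$. At $(x^+,y)$ we have $\nabla_yW=g'-2\nabla_y\Psi$, so
$$\langle\nabla_yW,g'\rangle\le-\tfrac12\|g'\|^2+2\|g'-\nabla_y\Psi\|^2.$$
Moreover, $\|g'-\nabla_y\Psi\|\le\|x^+-x\|+\|g_x\|$ and $\|g'\|^2\ge\frac12\|g_y\|^2-\|x^+-x\|^2$. Since $\frac52\tau'^2\le\tau'/4$, the update of $y$ changes $W$ in expectation by at most
$$-\tfrac{\tau'}8\|g_y\|^2+4\tau'\|g_x\|^2+\tfrac{17}4\tau'U+\tfrac52\tau'^2\sigma^2.$$
In the sum of the two changes, $U$ has coefficient at most $1.6$. Substituting the bound on $U$ gives (6).

**Proximal step.** We have $\nabla_zV=2(z-x)+4(x^*(y,z)-x^*(z))$, which is 18-Lipschitz in $z$. Write $W'=W(x^+,y^+;z)$ and $h=\|x^+-z\|$. By (3) and $\beta\le1/18$, the update of $z$ changes $V$ by at most
$$-2\beta h^2+4\beta h\sqrt{2W'}+9\beta^2h^2\le-\tfrac\beta2h^2+8\beta W'\le-\tfrac\beta4R+10\beta W'.$$
The last step uses $R\le2h^2+8W'$, which follows from (4). By (4) and (6), $\mathbb EW'\le(1-11\beta)W+2\tau^2\sigma^2$. Since $(1+10\beta)(1-11\beta)\le1-\beta$, we obtain (7). ∎

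**Lemma B.2.** *If the possibly random input satisfies $\mathbb EW\le\bar W$, then the output of Anneal$(\bar W,\gamma)$ satisfies $\mathbb ES\le\gamma^2$. The number of queries is*
$$O\Big(\kappa\log\Big(2+\frac{\bar W}{\kappa\gamma^2}\Big)+\frac{\kappa\sigma^2}{\gamma^2}\Big).$$

*Proof.* Suppose that stage $j$ starts with $\mathbb EW\le2^j\kappa\gamma^2$, as stage $j_0$ does. If $j\ge1$, then by (6) and $W\le\kappa S$ it ends with
$$\mathbb EW\le e^{-4}2^j\kappa\gamma^2+128\kappa\tau_j\sigma^2\le2^{j-1}\kappa\gamma^2.$$
In the last stage, telescoping (6) gives $\mathbb ES\le64\kappa\gamma^2/(\tau_0T_0)+128\tau_0\sigma^2\le\gamma^2$. Summing the $T_j$ gives the query count. ∎

**Proof of Theorem 1.**

**Part (a).** If $\eta\le\epsilon/(2\kappa)$, then (2) shows that $x_0$ is a valid output. Suppose instead that $\epsilon/(2\kappa)<\eta\le\epsilon/(24\sqrt\kappa)$.

Let $\bar g$ be the average of $\lceil1+\sigma^2/(\kappa\eta^2)\rceil=O(\mathsf A)$ samples of $G_x(x_0,y_0)$, and set $z=x_0+\bar g/2$. Then $g_x=\nabla_xf(x_0,y_0)-\bar g$, so (4) gives $\mathbb EW\le\bar W:=\frac32\kappa\eta^2$. It also gives
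$$2\,\mathbb E\sqrt R\le\mathbb E\|\bar g\|+4\sqrt{\bar W}\le\epsilon/2+6\sqrt\kappa\,\eta\le3\epsilon/4.$$
Run Anneal$(\bar W,\epsilon/(24\kappa))$, which leaves $z$, and hence $R$, unchanged. By Lemma B.2 and (5), it uses $O(\mathsf A)$ queries and its output has $\mathbb E\|\nabla\Phi\|\le\epsilon$.

**Part (b).** Start with $z=x_0$. Smoothness of $\Phi$ gives $\|\nabla\Phi(x_0)\|^2\le4\kappa\Delta$. By (2) and (4), $W\le\bar W:=8\kappa\Delta+3\kappa^2\eta^2$. The run has three stages.

First, run Anneal$(\bar W,\sqrt{\Delta/\kappa})$. Afterwards $\mathbb EW\le\Delta$. Since $P(x_0)\le\Phi(x_0)$, we have $\mathbb EV-\Phi^*\le2\Delta$.

Second, set $\tau=\min\{1/8,c\epsilon^2/(\kappa\sigma^2)\}$ and $\beta=\tau/(704\kappa)$, with $c$ small enough that $3\tau^2\sigma^2/\beta\le\epsilon^2/128$. Let $T=\lceil256\Delta/(\beta\epsilon^2)\rceil=O(\mathsf B)$. Take a number of steps drawn uniformly from $\{0,\dots,T-1\}$. As $V\ge\Phi^*$, telescoping (7) gives $\mathbb E(W+R/4)\le\epsilon^2/64$. In particular, $2\,\mathbb E\sqrt R\le\epsilon/2$.

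Third, run Anneal$(\epsilon^2/64,\epsilon/(12\kappa))$. By (5), the output has $\mathbb E\|\nabla\Phi\|\le\epsilon$.

Because $\Delta\ge\epsilon^2$ and $\kappa\eta/\epsilon\ge\sqrt\kappa/24$, the first and third stages cost $O(\mathsf A)$.

**Part (c).** Take $z=x_0$. Strong convexity gives $\sqrt R\le\|\nabla\Phi(x_0)\|\le\epsilon/4$. By (2) and (4), $W\le\bar W:=(\epsilon/4+\kappa\eta)^2+\kappa\eta^2/2$. Let $(x,\hat y)$ be the output of Anneal$(\bar W,\epsilon/(28\sqrt\kappa))$. By smoothness and (5), each partial gradient of $f$ at $(x_0,\hat y)$ has norm at most
$$\sqrt S+3\|x-x_0\|\le7\sqrt{\kappa S}+3\sqrt R.$$
The expectation is at most $\epsilon$, and Lemma B.2 gives the cost. ∎

## C Proofs for the Lower Bounds

### C.1 The chain

Fix three $C^\infty$ functions on $\mathbb R$.

- $\alpha$ is nonincreasing, equals 1 on $(-\infty,1/8]$, and equals 0 on $[1/4,\infty)$.
- $\omega$ is nonincreasing, equals 1 on $(-\infty,1/16]$, equals 0 on $[1/2,\infty)$, and has $\omega'\le-1$ on $[1/8,1/4]$.
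- $b$ has compact support, $0\le b\le6$, $|b'|\le1$, and $b(t)=t+3$ on $[-2,2]$.

Put $\Lambda=10+6\sup|\alpha'|$. For every unit vector $v$ and every $w$,
$$\big\langle w-b'(\langle w,v\rangle)v,\ w-v\big\rangle\ge\tfrac13\|w-v\|^2.\tag{8}$$
Indeed, with $t=\langle w,v\rangle$, the left side is $\|w-tv\|^2+(t-b'(t))(t-1)$. The last product is at least $(t-1)^2$ for $t\ge-2$, and at least $t^2-1\ge(t-1)^2/3$ for $t<-2$.

The chain has parameters $\delta>0$ and integers $n\ge1$, $L\ge0$. Let $N=(L+2)n$. The scales $\delta_1\ge\dots\ge\delta_N$ consist of $n$ copies of each of $2^L\delta,\dots,2\delta$, followed by $2n$ copies of $\delta$. Thus
$$\sum_{j\ge i}\delta_j^2\le3n\delta_i^2\quad\text{for all }i.\tag{9}$$
Put $\lambda=\sqrt n\,\delta$ and $D^2=\sum_i\delta_i^2$.

The variable is $y=(w_0,w_1,\dots,w_N)\in\mathbb R^{m_0}\times(\mathbb R^m)^N$, where $m_0\ge Nm$. The block $w_0$ is shared by all links. Draw independent keys $u_i\in\mathbb R^{m_0}$ and $v_i\in\mathbb R^m$ for $1\le i\le N$, and define
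$$r_i=\|w_i/\delta_i-v_i\|,\qquad\tilde r_i=\|w_0/\delta_i-u_i\|,\qquad\pi_i=\alpha\Big(2\big(\textstyle\sum_{j<i}r_j^2\big)^{1/2}\Big),$$
$$b_i=b(\langle w_i,v_i\rangle/\delta_i),\qquad\tilde b_i=b(\langle w_0,u_i\rangle/\delta_i).$$
Let
$$J^0=\sum_{i=1}^N\delta_i^2\Big[\Lambda\omega(r_i)+\alpha(r_i)b_i+(1-\alpha(r_i))\,\pi_i\,\big(\tilde b_i+\alpha(\tilde r_i)b_i\big)\Big],\qquad Q^0=\delta^2\sum_{i>N-n}\omega(r_i).\tag{10}$$
Once the earlier blocks are in place, the third summand pulls $w_0$ to $\delta_iu_i$, and then pulls $w_i$ to $\delta_iv_i$. The first two summands keep $w_i$ there.

Finally, let $\chi(y)=\alpha(\|y\|/(C_1D))$, with a universal $C_1$ chosen below, and set
$$J=\chi J^0,\qquad Q=\chi Q^0,\qquad H_\theta=\tfrac12\|y\|^2-J-\theta Q,\qquad y^*=(0,\delta_1v_1,\dots,\delta_Nv_N).$$

**Lemma C.1.** *For all keys and all $|\theta|\le6$:*

**a)** *$\|\nabla^2J\|,\|\nabla^2Q\|\le C$, $\ 0\le Q\le\lambda^2=Q(y^*)$, and $\|\nabla Q\|\le C\lambda$. Also $\|\nabla J(0)\|=\delta_1$, and $Q=0$ near the origin.*

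**b)** *$\|y-y^*\|^2\le Cn\|\nabla H_\theta(y)\|^2$ for all $y$.*

**c)** *The unique minimizer of $H_\theta$ is $y^*$, and $H_\theta(y^*)=-\nu-\theta\lambda^2$, where $\nu=(\Lambda+7/2)D^2$. Moreover, $H_\theta(y)-H_\theta(y^*)\le Cn\|\nabla H_\theta(y)\|^2$.*

*Proof.* At a given point, call the least $i$ with $r_i>1/8$ the *front*, if it exists. The third summand of (10) vanishes there, with all its derivatives, for every index $j$ other than the front. This is due to the factor $1-\alpha(r_j)$ when $r_j\le1/8$, and to $\pi_j$ when $j$ is beyond the front.

**Part (a).** Each bracket in (10) is a function of $(w_0/\delta_i,w_1/\delta_1,\dots,w_i/\delta_i)$ whose value and first two derivatives are bounded by $C$. The bound is independent of dimension because each radial factor is constant near its center. The scaling map has norm $1/\delta_i$. So each summand with index $i$, multiplied by $\delta_i^2$, has gradient at most $C\delta_i$ and Hessian at most $C$.

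The first two summands involve only $w_i$, and at most one third summand contributes. Hence $|J^0|\le CD^2$, $\|\nabla J^0\|\le CD$ and $\|\nabla^2J^0\|\le C$. The same holds for $Q^0$ with $\lambda\le D$ in place of $D$.

Multiplication by $\chi$ preserves these bounds, with constants independent of $C_1\ge1$. In particular, $\|\nabla(J+\theta Q)\|\le C_0D$ for a universal $C_0\ge1$. Fix $C_1=16C_0$. Then $\chi(y^*)=1$, since $\|y^*\|=D$. At the origin all $r_i$ and $\tilde r_i$ equal 1, so nearby $J=\delta_1^2\tilde b_1$ and $Q=0$.

**Part (b).** Write $H=H_\theta$. If $\|y\|\ge C_1D/8$, then $\|\nabla H\|\ge\|y\|/2\ge\|y-y^*\|/3$. Otherwise $\chi=1$ near $y$. The term $\theta Q$ then only changes some coefficients $\Lambda$ to $\Lambda+\theta\ge\Lambda-6$.

Let $j\ge1$ precede the front, or be arbitrary if there is no front. Then $\nabla_{w_j}H$ equals $w_j-\delta_jv_j$ plus a nonnegative multiple of that vector. This holds because $\omega$ and the factor $\pi_i$ of the front are nonincreasing in $r_j$ and have nonnegative coefficients. Therefore
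$$\|\nabla_{w_j}H\|\ge\|w_j-\delta_jv_j\|=\delta_jr_j.\tag{11}$$
If there is no front, then $\nabla_{w_0}H=w_0$ and we are done.

Let $i$ be the front. We claim that $\|\nabla H\|\ge\delta_i/24$. If $\sum_{j<i}r_j^2\ge1/256$, this follows from (11). Otherwise $\pi_i=1$, and there are three cases.

- Suppose $r_i\le1/4$. In $\delta_i^{-1}\nabla_{w_i}H$, the term from $\omega$ has norm at least $\Lambda-6$. The other terms have total norm at most $5/4+1+6\sup|\alpha'|$. So $\|\nabla_{w_i}H\|\ge\delta_i$.
- Suppose $r_i>1/4$ and $\tilde r_i>1/8$, and put $w=w_0/\delta_i$. Then $\delta_i^{-1}\nabla_{w_0}H$ is $w-b'(\langle w,u_i\rangle)u_i$ plus a nonnegative multiple of $w-u_i$. By (8), its norm is at least $\tilde r_i/3$.
- Suppose $r_i>1/4$ and $\tilde r_i\le1/8$. The same argument with $w=w_i/\delta_i$ and $v_i$ gives $\|\nabla_{w_i}H\|\ge\delta_ir_i/3$.

This proves the claim. The gradient bounds from part (a) give $\|w_0\|\le\|\nabla_{w_0}H\|+C\delta_i$, and $\|w_j-\delta_jv_j\|\le\|\nabla_{w_j}H\|+C\delta_j$ for $j\ge i$. With (11), (9) and the claim,
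$$\|y-y^*\|^2\le2\|\nabla H\|^2+C\sum_{j\ge i}\delta_j^2\le Cn\|\nabla H\|^2.$$

**Part (c).** The function $H$ is coercive, so it has a minimizer. By (b), that minimizer is $y^*$. Its value follows from $b(1)=4$. Smoothness gives $H(y)-H(y^*)\le C\|y-y^*\|^2$, and (b) finishes the proof. ∎

**Decomposition of the chain.** We now put $J$ in the form required by Lemma A.3. Let $M=2(N-n)+1$. For $i\le N-n$, set
$$Z_{2i-1}=u_i,\qquad K_{2i-1}=\{\tilde r_i\le1/2\},\qquad\phi_{2i-1}=\chi\delta_i^2\pi_i\tilde b_i,$$
$$Z_{2i}=v_i,\qquad K_{2i}=\{r_i\le1/2\},$$
$$\phi_{2i}=\chi\delta_i^2\big[\Lambda\omega(r_i)+\alpha(r_i)(b_i-\pi_i\tilde b_i)+(1-\alpha(r_i))\pi_i\alpha(\tilde r_i)b_i\big].$$
Let $Z_M$ collect the remaining keys. Let $K_M=\bigcup_{i>N-n}\{r_i\le1/2\}$, and let $\phi_M$ be $\chi$ times the terms of $J^0$ with $i>N-n$.

Then $J=\sum_{j=1}^M\phi_j$, and $\phi_j,K_j$ are determined by $Z_1,\dots,Z_j$. Since $\pi_i=0$ when $r_{i-1}>1/2$, each $\phi_j$ with $j\ge2$ vanishes outside the closed set $K_{j-1}\cup K_j$. The function $Q$ vanishes outside $K_M$.

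By Lemma A.2, condition 2 holds with
$$p_{2i-1}=\exp(-3m_0/8),\qquad p_{2i}=\exp(-3m/8),\qquad p_M=n\exp(-3m/8).$$
Every instance below has $d\le3m_0$, and $\|\nabla\phi_{2i-1}\|\le C\delta_i$. So condition 3 holds with $t_{2i-1}=1+\lfloor c\sigma^2/\delta_i^2\rfloor$ and all other $t_j$ equal to 1. The resulting budget satisfies
$$T\ge(L+1)n+cn\sigma^2/\delta^2.\tag{12}$$
Neither $T$ nor $M$ depends on $m$. We take $m$ large enough that the probability in Lemma A.3 is at least $3/4$.

### C.2 Proof of Theorem 2

We build three families of instances, all started at the origin. We will check that each satisfies Assumptions 1 and 2 with constants $C_2$ and $1/(C_2n)$, for a universal $C_2$. By Remark 1 we may assume $l=C_2$. Then $n=\lfloor\kappa/C_2^2\rfloor=\Theta(\kappa)$ makes the instances admissible.

It suffices to show that the expected error exceeds $\epsilon$ on average over the keys, since some fixed instance then fails. When applying Lemma A.3, we complete the output to a pair with zeros, and regard sets defined through $y$ as subsets of the joint space. In parts (a) and (c), take $m_0=Nm$, and let $L$ be the largest integer with $2^L\delta\le\eta$. The hypotheses on $\eta$ ensure $L\ge0$.

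**Part (a).** Let $\delta=16\epsilon/n$, and let $\vartheta$ be an independent uniform sign. The primal variable is $x\in\mathbb R$, and the dual variable is $(s,y)$ with $s\in\mathbb R$. Define
$$f(x;s,y)=xs-\frac{s^2}{2n}-H_0(y)+\frac\vartheta2\sin\Big(\frac s{n\delta}\Big)Q(y).$$
By Lemma C.1(a), $\|\nabla^2f\|\le C$. At the origin, the primal gradient is zero and the dual gradient has norm $\delta_1\le\eta$.

*Primal function.* For every $(x,s)$, the maximum over $y$ is attained at $y^*$. Thus $\Phi(x)=\nu+\max_s\{xs-h(s)\}$, where
$$h(s)=\frac{s^2}{2n}-\frac{\vartheta n\delta^2}2\sin\Big(\frac s{n\delta}\Big),\qquad\frac1{2n}\le h''\le\frac3{2n}.$$
It follows that $\Phi'=(h')^{-1}$ and $2n/3\le\Phi''\le2n$. The minimizer of $\Phi$ is $h'(0)=-\vartheta\delta/2$. So $\Phi(0)-\Phi^*\le n\delta^2/4=64\epsilon^2/n\le\Delta$.

If $|s|\le n\delta/4$, then $\vartheta h'(s)\le\delta/4-\frac\delta2\cos\frac14<0$. Consequently,
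$$\vartheta x\ge0\quad\Longrightarrow\quad|\Phi'(x)|>n\delta/4=4\epsilon.\tag{13}$$

*PL condition.* Strong convexity of $h$ and smoothness in $y$ give
$$\Phi(x)-f(x;s,y)\le n\,(x-h'(s))^2+C\|y-y^*\|^2.$$
Also,
$$|\partial_sf(x;s,y)-(x-h'(s))|\le\frac{|Q(y)-Q(y^*)|}{2n\delta}\le\frac C{\sqrt n}\|y-y^*\|.$$
By Lemma C.1(b),
$$\Phi-f\le2n|\partial_sf|^2+C\|y-y^*\|^2\le Cn\|\nabla_{(s,y)}f\|^2.$$

*Number of queries.* Include $\vartheta$ in $Z_M$, and add the last term of $f$ to $\phi_M$. The conditions of Lemma A.3 still hold, since $Q$ vanishes outside $K_M$. After at most $T$ queries, with probability at least $3/4$, the output equals a point independent of $\vartheta$. Hence $\mathbb P(\vartheta\hat x\ge0)\ge1/4$, and (13) gives $\mathbb E|\Phi'(\hat x)|>\epsilon$. Since $L+1\ge\max\{1,\log_2(\eta/\delta)\}$, the budget (12) is $\Omega(\mathsf A)$.

**Part (b).** Take $L=0$, $\lambda=32\epsilon$ and $\delta=\lambda/\sqrt n\le\eta$. Then $D^2=2\lambda^2$. Let
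$$q=\Big\lfloor\frac\Delta{(\Lambda+6)\lambda^2}\Big\rfloor\ge1,\qquad m_0=(N+q)m.$$
Draw $q$ independent chains $(J_k,Q_k)$ on the same dual space, and independent keys $e_1,\dots,e_q\in\mathbb R^m$. For $x=(x^{(1)},\dots,x^{(q)})\in(\mathbb R^m)^q$, put
$$\rho_k=\|x^{(k)}/\lambda-e_k\|,\qquad\hat b_k=b(\langle x^{(k)},e_k\rangle/\lambda),$$
$$\hat\pi_k=\alpha\Big(2\big(\textstyle\sum_{j<k}\rho_j^2\big)^{1/2}\Big),\qquad a_k=(1-\alpha(\rho_k))\hat\pi_k.$$
The open sets $\{a_k>0\}$ are disjoint. With the notation of Lemma A.4, define
$$E_k=\lambda^2\big[\Lambda\omega(\rho_k)+\alpha(\rho_k)\hat b_k\big],\qquad F_k=J_k[a_k]-\hat b_kQ_k[a_k]-\nu a_k^2,$$
$$f(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2+\sum_{k=1}^q(F_k-E_k).$$
Near the origin, $f=\frac12\|x\|^2-\frac12\|y\|^2+J_1(y)-\nu$. So the origin is a $(0,\delta)$-stationary point.

*Smoothness.* The $E_k$ involve separate blocks and have Hessians bounded by $C$. Each of $a_k,\hat\pi_k,\hat b_k$ has gradient at most $C/\lambda$ and Hessian at most $C/\lambda^2$. By Lemma A.4 and the product rule, $\nabla\sum_kF_k$ is continuous, vanishes outside $\bigcup_k\{a_k>0\}$, and has derivative bounded by $C$ on that open set. It is therefore $C$-Lipschitz. Indeed, on a segment that leaves the set, we integrate from each endpoint to the nearest point outside it.

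*PL condition.* Fix $x$. If all $a_k$ vanish, the part of $f$ depending on $y$ is $-\frac12\|y\|^2$. Otherwise it is $-a_k^2H_\theta(y/a_k)$ for a single chain $k$, with $\theta=-\hat b_k\in[-6,0]$. This rescaling preserves the PL constant, so Lemma C.1(c) applies.

*Primal function.* The same lemma gives
$$\Phi(x)=\tfrac12\|x\|^2-\lambda^2\sum_k\big[\Lambda\omega(\rho_k)+(\alpha(\rho_k)+a_k^2)\hat b_k\big].$$
Since $\alpha(\rho_k)+a_k^2\le1$, we have $\Phi(0)-\Phi^*\le(\Lambda+6)q\lambda^2\le\Delta$. We claim that
$$\rho_q>1/2\quad\Longrightarrow\quad\|\nabla\Phi(x)\|\ge\lambda/16=2\epsilon.\tag{14}$$
Let $k$ be the least index with $\rho_k>1/8$. As in (11), $\|\nabla_{x^{(j)}}\Phi\|\ge\lambda\rho_j$ for $j<k$. So either the claim holds or $\hat\pi_k=1$. In the latter case, consider $\lambda^{-1}\nabla_{x^{(k)}}\Phi$. If $\rho_k\le1/4$, its norm is at least $\Lambda-9/4-6\sup|\alpha'|\ge1$. If $\rho_k>1/4$, then $a_k=1$, and its norm is at least $\rho_k/3$ by (8). This proves (14).

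*Decomposition.* Let $\phi_{k,j},K_{k,j},Z_{k,j}$ be the decomposition of chain $k$, and include $e_k$ in $Z_{k,M}$. Order the pairs $(k,j)$ lexicographically. With the convention $\hat\pi_{q+1}=0$, define
$$\psi_{k,j}=\phi_{k,j}[\hat\pi_k]\quad(j<M),\qquad\psi_{k,M}=F_k-E_k-\sum_{j<M}\psi_{k,j}+\nu(\hat\pi_k^2-\hat\pi_{k+1}^2).$$
Then $f=\frac12\|x\|^2-\frac12\|y\|^2-\nu+\sum_{k,j}\psi_{k,j}$. Let
$$\hat K_{k,j}=\{(x,y):\hat\pi_k>0,\ y/\hat\pi_k\in K_{k,j}\},$$
and enlarge $\hat K_{k,M}$ by adding $\{\rho_k\le1/2\}$. Each $\psi_{k,j}$ and $\hat K_{k,j}$ is determined by the keys up to position $(k,j)$. We check the conditions of Lemma A.3.

1. By Lemma A.4, $\nabla\psi_{k,j}=0$ wherever $\hat\pi_k=0$, for $j<M$. If $k\ge2$, this includes all points outside $\hat K_{k-1,M}$, which settles $j=1$. For $1<j<M$, the condition follows from the support of $\phi_{k,j}$. For $j=M$, on the open set $\{\rho_k>1/2\}$ we have $E_k=0$, $a_k=\hat\pi_k$ and $\hat\pi_{k+1}=0$. There $\psi_{k,M}=\phi_{k,M}[\hat\pi_k]-\hat b_kQ_k[\hat\pi_k]$, and the same support argument applies.
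2. Given the earlier keys, $\hat\pi_k(x)$ is fixed. So the bounds $p_j$ are unchanged, except that $p_M=(n+1)\exp(-3m/8)$.
3. Lemma A.4 gives $\|\nabla\psi_{k,2i-1}\|\le C\delta$. The same $t_j$ work after decreasing $c$.

*Putting pieces together.* Take $m$ large. After at most $qn(1+c\sigma^2/\delta^2)$ queries, the output has $\rho_q>1/2$ with probability at least $3/4$. By (14), $\mathbb E\|\nabla\Phi(\hat x)\|\ge3\epsilon/2$. Since $q=\Theta(l\Delta/\epsilon^2)$, $n=\Theta(\kappa)$ and $\delta^2=\Theta(\epsilon^2/\kappa)$, this budget is $\Omega(\mathsf B)$.

**Part (c).** Let $\lambda=2\epsilon$ and $\delta=\lambda/\sqrt n$. For $x\in\mathbb R$, define
$$f(x,y)=-H_0(y)+\sin(x/\lambda)\,\big(Q(y)-\lambda^2\big).$$
Lemma C.1 gives smoothness, the PL condition, $\Phi\equiv\nu$ and $\|\nabla_yf(0,0)\|=\delta_1\le\eta$. For $y\notin K_M$ we have $\partial_xf(0,y)=-\lambda$.

Add $\sin(x/\lambda)Q(y)$ to $\phi_M$ and apply Lemma A.3. After at most $T$ queries, $\mathbb E|\partial_xf(0,\hat y)|\ge3\lambda/4>\epsilon$. By (12),
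$$T=\Omega\big(\kappa\log(\sqrt\kappa\,\eta/\epsilon)+\kappa^2\sigma^2\epsilon^{-2}\big).\qquad∎$$

### C.3 Proof of Corollary 4

Normalize $l$ and choose $n$ as above, with $m_0=Nm$. Consider minimizing $H_1$, with $\lambda^2=2\epsilon$. By smoothness and (9), its initial gap is at most $CD^2\le C4^L\epsilon$. Choose $L$ as large as possible so that this bound is at most $\Delta$.

Outside $K_M$ we have $H_1=H_0\ge-\nu=\min H_1+2\epsilon$. Apply Lemma A.3 to $-H_1$, with $Q$ added to $\phi_M$. After at most $T$ queries, the expected suboptimality is at least $3\epsilon/2$. By (12), $T\ge(L+1)n+cn^2\sigma^2/\epsilon$, which is the stated bound. ∎
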